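# The Gain of Lempel–Ziv Random Coding in Lossy Compression of Individual Sequences: Sharp Worst-Case Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two universal methods for lossy compression of an individual source block. The first selects the reproduction with the shortest LZ78 code within the allowed distortion. The second uses a random codebook drawn with probabilities proportional to $2^{-LZ}$. We ask how large the rate of the first method can be when the rate of the second is at most $R$. We assume finite alphabets, an additive nonnegative distortion measure under which every source letter has a zero-distortion reproduction, and a fixed distortion level $0<D<D_{\max}$. For small fixed $R$ and large block length, we show that the worst case lies between constant multiples of $R^{2/3}$ and $R^{1/2}$. In particular, the ratio of the two rates is unbounded. The exact order is $R^{2/3}$ for a class of measures that includes the Hamming distortion, and it is $R^{1/2}$ when the source alphabet contains a don't-care letter. This determines the exponent for all such measures with a binary reproduction alphabet.

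## 1. Introduction

We consider rate-distortion coding of individual sequences, and in particular the two coding rates on which Merhav's study of finite-state lossy encoders [1] is centered. Both are built from the code lengths assigned by the Lempel–Ziv algorithm (LZ78) [2] to the words in a distortion ball around the source block. One uses the largest of the weights $2^{-LZ}$ in the ball, and the other uses their sum. Our subject is how far apart these rates can be. We begin with some background.

Ziv and Lempel [2] showed that incremental parsing competes with every information-lossless finite-state encoder on every sequence. A direct lossy extension is to search the distortion ball for its most compressible word. Schemes of this kind were analyzed by Yang and Kieffer [3]. In another line of work, Kontoyiannis and Zhang [4] characterized lossy code lengths by the negative log-probability of the ball. Merhav [5] applied this approach to the distribution $U$ proportional to $2^{-LZ}$. He proved achievability for every source block, together with a converse for most codewords within each type.

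In [1], the two approaches are related to encoder memory. For blocks of length $k$, the most compressible word in the ball gives a lower bound when the lossless stage of the encoder has $k^{o(1)}$ states. The random coding rate is attainable with exponentially many states. Since a sum is at least its largest term, random coding is never worse to first order, and it is argued in [1] that it may be much better. The comparison recurs in recent work on successive refinement [6]. The estimate given in [1] is that the difference in code length lies between zero and the logarithm of the size of the ball. We know of no earlier example with a difference linear in $k$, and of no sharper general upper bound.

The existence of such an example is not evident. For stationary ergodic sources, the search scheme already attains the rate-distortion function [3], so there is no first-order gain. If code length is replaced by Kolmogorov complexity, then many descriptions of a given complexity imply one correspondingly simpler description, as shown by Vereshchagin and Vitányi [7].

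In this work, we show that for LZ78 the gain is real and that its worst case obeys a power law. Under Hamming distortion, at any fixed nontrivial distortion level, there are blocks with random coding rate at most $R$ for which every admissible reproduction has LZ78 rate at least of order $R^{2/3}$. No block does worse in order of magnitude. With a don't-care source letter, the exponent becomes $1/2$. These statements concern small fixed $R$ and $k\to\infty$, under the assumptions of Section 2.

The closest work in technique is that of Lagarde and Perifel [8], who found a tight square-root law for the effect of one prepended letter on the lossless LZ78 phrase count. We borrow from them the use of concatenated prefixes and the idea of steering the parsing by gadgets. That LZ78 can fail to exploit long repetitions is also known from Pierce and Shields [9]. Our Lemma 3 applies the random selection principle of [5] and [7] to single phrases.

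The paper is organized as follows. Section 2 sets up the notation and the problem. Section 3 constructs blocks with a large gain. Section 4 bounds the gain for all blocks. Section 5 summarizes the results.

## 2. Notation, Definitions and Objectives

Let $\mathcal X$ and $\hat{\mathcal X}$ be finite source and reproduction alphabets, with $\beta=|\hat{\mathcal X}|$. Logarithms are to the base 2. The length of a word $w$ is $|w|$, its prefix of length $j$ is $w[1..j]$, and $d_H$ denotes Hamming distance.

The distortion measure $d:\mathcal X\times\hat{\mathcal X}\to[0,1]$ is extended additively to words. The upper bound 1 is only a choice of scale. We assume throughout that
$$\min_b d(a,b)=0\quad\text{for all }a\in\mathcal X,\qquad 0<D<D_{\max},\tag{1}$$
where
$$f(P)=\min_b\sum_aP(a)d(a,b),\qquad D_{\max}=\max_Pf(P).$$
For $x\in\mathcal X^k$, let $\mathcal B(x,D)=\{y\in\hat{\mathcal X}^k:d(x,y)\le kD\}$. When $D\ge D_{\max}$, every ball contains a constant word and the problem is trivial.

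Two properties of distortion measures will matter.

* A source letter $*$ is a *don't-care letter* if $d(*,b)=0$ for all $b$.
* The measure $d$ *resolves ties* if, for all distinct $b,b'\in\hat{\mathcal X}$, there is a distribution $Q_{bb'}$ on $\hat{\mathcal X}$ such that
$$\sum_{b''}Q_{bb'}(b'')\,d(a,b'')<d(a,b)\quad\text{for every }a\text{ with }d(a,b)=d(a,b').\tag{2}$$

**Example 1.** Condition (2) is vacuous if no row of the distortion matrix has a repeated entry, as for binary Hamming distortion. For Hamming distortion on a larger alphabet, it holds with $Q_{bb'}$ uniform on the remaining letters. For $|a-b|^p$, $p>0$, on a common finite set of reals, a tie occurs only at the midpoint of $b$ and $b'$, and $Q_{bb'}$ may be placed there. Binary erasure quantization [10], with $\mathcal X=\{0,1,*\}$ and $\hat{\mathcal X}=\{0,1\}$, has a don't-care letter. □

Constants in $O(\cdot)$ depend only on $d$ and $D$. Terms $o(\cdot)$ refer to $k\to\infty$ with $R$ fixed, and are uniform in the words involved. The block length $k$ is always sufficiently large.

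Incremental parsing cuts $y\in\hat{\mathcal X}^k$ into $c(y)$ phrases. Each is the shortest word that is not an earlier phrase, except that the last may be incomplete. The set of complete phrases is the *dictionary*. It is *prefix-closed*, meaning that it contains all nonempty prefixes of its members. The code length is $LZ(y)=\sum_{j=1}^{c(y)}\lceil\log(j\beta)\rceil$. We use three elementary facts.

**(F1)** Distinct nonempty words of total length $m$ number at most $2m\log\beta/\log k+2\sqrt k$. This follows by separating those shorter than $\frac12\log_\beta k$. Consequently,
$$c(y)=O(k/\log k),\qquad LZ(y)=c(y)\log k+o(k).$$

**(F2)** There are at most $2^{\beta(c+1)}$ prefix-closed sets of at most $c$ words. Indeed, such a set is a tree, specified by $\beta$ bits for each node, including the root.

**(F3)** Every phrase has length at most $\sqrt{2k}$, since all its nonempty prefixes are phrases. Distinct powers of one letter with total length at most $k$ number at most $\sqrt{2k}$.

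Let $U(y)=2^{-LZ(y)}/Z$ be the universal distribution on $\hat{\mathcal X}^k$. Kraft's inequality and (F3) give $2^{-o(k)}\le Z\le1$. The two rates are
$$\rho_{\min}(x)=\frac1k\min_{y\in\mathcal B(x,D)}LZ(y),\qquad \rho_U(x)=-\frac1k\log U[\mathcal B(x,D)].$$
Clearly, $\rho_U(x)\le\rho_{\min}(x)$. Our objective is to find the order of magnitude, for small $R>0$ and large $k$, of
$$\Phi_k(R)=\max\{\rho_{\min}(x):x\in\mathcal X^k,\ \rho_U(x)\le R\}.$$

## 3. Lower Bounds

**Theorem 1.** *Assume (1). There are $A_0,R_0>0$, depending only on $d$ and $D$, such that for every $R\in(0,R_0]$ and all sufficiently large $k$:*

*(a)* $\Phi_k(R)\ge A_0R^{2/3}$.

*(b) If there is a don't-care letter, then* $\Phi_k(R)\ge A_0R^{1/2}$.

**Discussion.** LZ78 learns a word one letter at a time, and it pays for a full phrase at each step. In our construction, the learning takes place over a part of the source where the order of the training phrases hardly affects the distortion. A single reproduction pays for its particular order. The sum over the ball includes most orders, and their number cancels the cost of training. Thus random coding pays only for the final uses of the learned words.

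**Proof of Theorem 1.** We treat both parts together.

*Step 1: two source distributions.* Let $P_0$ maximize $f$, let $a$ be in its support, and put $P_\tau=(1-\tau)P_0+\tau\mathbf 1_a$. This is a distribution for $\tau\in[0,1]$ and also for slightly negative $\tau$. The function $f(P_\tau)$ is a minimum of affine functions, one for each reproduction letter. It is maximal at $\tau=0$ and vanishes at $\tau=1$.

At its largest maximizer $\tau^*\in[0,1)$, the left derivative is nonnegative and the right derivative is negative. Hence two letters with different slopes attain the minimum there. Call them 0 and 1, and put $P=P_{\tau^*}$. Both letters have mean distortion $D_{\max}$ under $P$, and their distortions differ somewhere on the support of $P$. Therefore
$$\kappa:=D_{\max}-\mathbf E_P\min\{d(X,0),d(X,1)\}>0.$$

We also need a distribution $P'$, a letter $b_0$ attaining $D':=f(P')$, and a constant $s_0>0$ such that
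$$\mathbf E_{P'}\,2^{s_0[d(X,b_0)-d(X,b)]}\le1\quad\text{for all }b.\tag{3}$$
For part (a), take a point mass, so that $D'=0$. For part (b), take $P'$ close enough to $P$ that $D'>D$, and such that non-identical columns of $d$ have different means. The latter requirement excludes only finitely many hyperplanes. The difference in (3) is then either identically zero or has negative mean, so (3) holds for small $s_0$.

*Step 2: the source block.* Let $\delta\in(0,1/4]$ be small. Put $C=\delta^{-2}$ in part (a) and $C=\delta^{-1}$ in part (b). For a parameter $\omega\in(0,1)$ chosen below, set
$$\ell=\lceil C\log k\rceil,\qquad t=\lceil\delta\ell\rceil,\qquad M=\lfloor2\omega k/\ell^2\rfloor,\qquad m=\lceil\log M\rceil.$$
Note that $m\sim\log k$.

Draw $\xi_1,\dots,\xi_M\in\mathcal X^\ell$ with i.i.d. letters of law $P$. Define $w_i\in\{0,1\}^\ell$ as follows. Its first $m$ letters are the binary expansion of $i-1$. Each later letter is whichever of 0 and 1 has the smaller distortion against the corresponding letter of $\xi_i$, with ties broken in favor of 0.

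For $m<j\le\ell$, *layer* $j$ is a concatenation of the $M$ words $w_i[1..j]$. An *arrangement* is a word of length $k$ consisting of:

1. all nonempty binary words of length at most $m$, in a fixed order of nondecreasing length;
2. layers $m+1,\dots,\ell-t$, each in an arbitrary internal order;
3. the last $t$ layers, each in the order $i=1,\dots,M$;
4. repetitions of $b_0$ up to length $k$.

The first three items have total length $\omega(1-C^{-2})k+o(k)<k$. The first two occupy the *training zone*. Each layer in the third occupies its own *copy zone*, and the fourth occupies the *tail zone*. The copy zones have total length $\omega(2\delta-\delta^2)k+o(k)\le2\omega\delta k$. Of these positions, $Mtm\sim2\omega\delta k/C$ hold index letters, so at least $\omega\delta k$ do not.

Define the random source block $x$ zone by zone.

* On the copy zone of layer $j$, it equals $\xi_1[1..j]\cdots\xi_M[1..j]$.
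* On the training zone, it consists of fresh i.i.d. letters of law $P$ in part (a), and of don't-care letters in part (b).
* On the tail zone, it consists of fresh i.i.d. letters of law $P'$.

The letters within each single zone are i.i.d., although different copy zones are dependent.

Let $y^0$ equal $b_0$ on the tail zone and 0 elsewhere. Then $\mathbf E\,d(x,y^0)/k$ tends to
$$\omega\sigma D_{\max}+[1-\omega(1-C^{-2})]D',$$
where $\sigma=1-C^{-2}$ in part (a) and $\sigma=2\delta-\delta^2$ in part (b). Choose $\omega$ so that this limit equals $D+\Gamma/2$, where $\Gamma=\kappa\omega\delta$. This equation is linear in $\omega$. As $\delta\to0$, its solution tends to $D/D_{\max}$ in part (a) and to $1-D/D'$ in part (b). For small $\delta$, therefore, $\omega$ stays in a compact subinterval of $(0,1)$.

*Step 3: the random coding rate.* Fix the internal orders of an arrangement $y$. Its expected distortion equals that of $y^0$ at every position, except at the non-index positions of the copy zones, where it is smaller by $\kappa$. Hence
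$$\mathbf E\,d(x,y)\le k(D-\Gamma/2)+o(k).$$
Both $d(x,y)$ and $d(x,y^0)$ are sums of $t+2$ zone contributions, each of variance at most $k$. Their variances are thus $o(k^2)$, uniformly over the orders. By the inequalities of Chebyshev and Markov, with probability tending to one, at least half of the arrangements lie in $\mathcal B(x,D)$, and
$$d(x,y^0)\ge k(D+\Gamma/3).\tag{4}$$

Every word listed in items 1–3 is parsed as one phrase. By (F3), an arrangement therefore has $M(\ell-m)+O(M+\sqrt k)$ phrases. There are $(M!)^{\ell-m-t}$ distinct arrangements, and $\log M!\sim M\log k$. On the event above,
$$k\rho_U(x)\le M(\ell-m)\log k-(\ell-m-t)\log M!+o(k)=Mt\log k+o(k).$$
Since $Mt\log k\sim2\omega\delta k/C$ and $\omega<1$,
$$\rho_U(x)\le2\delta/C.\tag{5}$$

*Step 4: no single reproduction does well.* For a zone $I$ and an arbitrary $y\in\hat{\mathcal X}^k$, let
$$G_I(y)=\sum_{n\in I}[d(x_n,y^0_n)-d(x_n,y_n)].$$
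For each fixed $y$, we have $\mathbf E\,2^{s_IG_I(y)}\le2^{\psi_I|I|}$ with the following choices.

| Zone | $s_I$ | $\psi_I$ |
|---|---|---|
| copy | $\kappa/24$ | $s_I^2$ |
| training, part (a) | $\Gamma/12$ | $s_I^2$ |
| training, part (b) | $1$ | $0$ |
| tail | $s_0$ | $0$ |

The first two rows follow from Hoeffding's lemma, since the summands lie in $[-1,1]$ and have nonpositive mean. The third is trivial, and the fourth is (3).

Suppose $y$ has $c$ phrases, of which $c_I$ meet $I$. Its restriction to $I$ is determined by its dictionary, the list of those $c_I$ phrases, and one offset. By (F2), there are at most $2^{\beta(c+1)}k^{c_I+1}$ such restrictions. Apply Markov's inequality, with a union bound over these restrictions and over the at most $k^3$ triples $(I,c,c_I)$. With probability at least $1-1/k$, simultaneously for all $y$ and $I$,
$$G_I(y)\le\frac{\beta(c+1)+(c_I+5)\log k+\psi_I|I|}{s_I}.\tag{6}$$

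Fix an $x$ satisfying (4)–(6), and let $y\in\mathcal B(x,D)$. By (4), $\sum_IG_I(y)\ge\Gamma k/3$. The terms $\psi_I|I|/s_I$ sum to at most $\Gamma k/6$, and $\sum_Ic_I\le c+t+1$. Summing (6) over the zones gives
$$\frac{\Gamma k}6\le\begin{cases}O(ct+\Gamma^{-1}c\log k)+o(k)&\text{in part (a)},\\ O(ct+c\log k)+o(k)&\text{in part (b)}.\end{cases}$$
Here $t\sim\delta C\log k$, and $\Gamma$ is of order $\delta$. By (F1), $\rho_{\min}(x)$ is at least a constant times $\delta^2$ in part (a), and a constant times $\delta$ in part (b). By (5), $\rho_U(x)$ is at most $2\delta^3$ and $2\delta^2$, respectively. Taking $\delta=(R/2)^{1/3}$ or $\delta=(R/2)^{1/2}$ completes the proof. □

## 4. Upper Bounds

**Theorem 2.** *Assume (1). There is a constant $A_1$, depending only on $d$ and $D$, such that for every $R\in(0,1]$ and all sufficiently large $k$:*

*(a)* $\Phi_k(R)\le A_1R^{1/2}$.

*(b) If $d$ resolves ties, then* $\Phi_k(R)\le A_1R^{2/3}$.

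**Discussion.** The two theorems give the exact order $R^{2/3}$ when $d$ resolves ties, and $R^{1/2}$ when there is a don't-care letter. For $\beta=2$ these cases are exhaustive, because by (1) a source letter with a tie is a don't-care letter. Both rates are taken at the same distortion level, with no slack.

Apply the theorem at finitely many dyadic values of $R$, and use $\rho_{\min}=O(1)$ when $\rho_U>1$. Letting the number of values grow slowly yields, uniformly in $x$,
$$\rho_U(x)\le\rho_{\min}(x)\le O\big(\rho_U(x)^{1/2}\big)+o(1),$$
with exponent $2/3$ when ties are resolved. Thus either rate tends to zero if and only if the other does. By concavity, the same bounds hold for the averages over the $k$-blocks of a long sequence, which are the quantities compared in [1].

The proof must turn a large total weight into one compressible word. The first two lemmas show that it suffices to find a word with a short factorization of a more flexible kind. The next two extract such a factorization from the ball. In this section, 0 and 1 are any two reproduction letters, and
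$$h=\lceil\log k\rceil+1,\qquad W=9h.$$

**Lemma 1.** *There is $k_0=O(\log^3k)$ with the following property. Let $z\in\hat{\mathcal X}^k$, and let $t_1<t_2<\cdots\le k$ satisfy $t_1\ge k_0+W$ and $t_{i+1}-t_i\ge W$. By changing $z$ only in $[1,k_0]$ and in the windows $(t_i-W,t_i]$, one can make a complete phrase end at every $t_i$.*

**Proof.** Choose $\pi\in\{0,1\}^h$ that does not occur in $z$. For $0\le i\le4h$, let *list* $i$ consist of the words $\pi0^i1w$, with $w$ binary and $0\le|w|\le h$, in depth-first order with each word before its extensions. It has more than $k$ entries, with lengths in $[h+i+1,\,2h+i+1]$. A *token of type* $i$ is a word $\pi0^i1w$ with $w$ binary and $|w|=h+1$. Its length is $2h+i+2$.

Begin by writing the nonempty prefixes of $\pi0^{4h}$ in increasing length, followed by the first $h+1$ entries of each list. Each of these words is parsed as one phrase. Let $k_0$ be their total length. From then on, copy $z$ outside the windows, and fill each window in four steps.

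1. If a phrase is open, close it with at most $h$ letters, so that it does not begin with $\pi$. This is possible because the open part is a factor of $z$. At least $2^{h-1}\ge k$ of its binary extensions by $h$ letters do not begin with $\pi$, so one of them is outside the dictionary. Follow that extension until the phrase closes.
2. Write the next entry of list $j$, where $j\le h$ is the type of the token used in the preceding window. In the first window, take $j=0$. The number $n$ of unfilled positions now lies in $[5h-1,\,8h-1]$.
3. Write the next entry of list $n-4h-3$. This leaves $2h+j'+2$ positions, for some $0\le j'\le h$.
4. Write an unused token of type $j'$ whose longest proper prefix is in the dictionary.

After the initial segment, the only phrases beginning with $\pi$ are list entries and tokens. Hence each word written in steps 2–4 is exactly one phrase.

It remains to check that step 4 is possible. Suppose $r$ tokens of type $j'$ have been used. By step 2, the number $n'$ of entries written from list $j'$ is at least $h+1+r$. These entries form a binary tree with $n'+1$ vacant child positions. By the depth-first order, the vacancies with $|w|\le h$ are attached to the path leading to the latest entry, and there are at most $h+1$ of them. The other vacancies, at least $r+1$ in number, are tokens. One of them is unused. □

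A *plan* for $z\in\hat{\mathcal X}^k$ is a factorization of $z$ into nonempty *pieces*, together with a *lexicon*, which is a set of words of total length at most $k^{1/3}$. Each piece must either belong to the lexicon or be *grown*, meaning that all its proper nonempty prefixes are earlier pieces. Pieces may repeat. Every piece has length at most $\sqrt{2k}$.

**Lemma 2.** *If $z$ has a plan with $N$ pieces and $d(x,z)\le kD+\Delta$, where $\Delta\ge0$, then*
$$k\rho_{\min}(x)\le O(N\log k+\Delta)+o(k).$$

**Proof.** Put $\eta=(\Delta+2NW+k_0)/(kD)$. If $\eta\ge1$, the claim follows from $\rho_{\min}=O(1)$. Assume $\eta<1$.

We first lower the distortion. The *depth* of a position is its index within its piece. Sort the positions by depth and divide the sorted list into $\lfloor1/\eta\rfloor$ runs, each of size at most $2\eta k+1$. One run carries at least a fraction $\eta$ of the distortion. Enlarge it to all positions with depth in an interval $(i_1,i_2]$, which adds at most $2N$ positions. Replace the letters there by zero-distortion letters. The resulting word $z'$ satisfies
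$$d(x,z')\le(1-\eta)(kD+\Delta)\le kD-2NW-k_0.$$

Each piece leaves at most two unchanged *fragments*: its part of depth at most $i_1$ and its part of depth greater than $i_2$. All pieces are cut at the same depths. Therefore every proper nonempty prefix of a fragment of a grown piece is an earlier fragment.

Call a fragment *early* if its piece begins within the first $k_0+W$ positions. A grown piece beginning there has length at most $k_0+W$, so the early fragments have total length $O(k^{1/3})$. Call a fragment *active* if it is not early and is longer than $W$. The *core* of a fragment longer than $W$ is obtained by deleting its last $W$ letters.

Apply Lemma 1 to $z'$ so that a phrase begins at each active fragment. This changes at most $2NW+k_0$ letters, none of them in the core of an active fragment. The result $z''$ lies in $\mathcal B(x,D)$.

Let $v_1,v_2,\dots$ be the cores of the active fragments, in order. Let $\phi_i$ be the phrase of $z''$ that begins where $v_i$ does, and put $\lambda_i=\max\{|v_i|-|\phi_i|,0\}$. We claim that $\sum_i\lambda_i=o(k)$.

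Let $V_0$ consist of the nonempty prefixes of the early fragments and of the fragments of lexicon words. Then $|V_0|=O(k^{1/3})$. Put $V_i=V_0\cup\{v_1,\dots,v_i\}$. Every proper nonempty prefix $v$ of $v_i$ belongs to $V_{i-1}$. This is immediate for a lexicon piece. For a grown piece, the prefix of the fragment of length $|v|+W$ is an earlier fragment with core $v$, and that fragment is either early or active.

Let $T_i$ be the dictionary just after $\phi_i$, with $T_0$ empty, and define
$$\Psi_i=\sum_{v\in V_i\setminus T_i}\big(\sqrt{2k}-|v|\big)\ge0.$$
If $\lambda_i=0$, then $v_i\in T_i$, so $\Psi_i\le\Psi_{i-1}$. If $\lambda_i>0$, then $\phi_i$ is a new phrase and a proper prefix of $v_i$. It leaves the sum, while at most $v_i$ enters, so $\Psi_i\le\Psi_{i-1}-\lambda_i$. Hence $\sum_i\lambda_i\le\Psi_0=O(k^{5/6})$.

There are at most $2N$ phrases $\phi_i$. The positions outside them number at most
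$$(2\eta k+1+2N)+2NW+O(k^{5/6})=O(N\log k+\Delta)+o(k).$$
Applying (F1) to the remaining phrases bounds $LZ(z'')$ as claimed. □

The interval occupied by a complete phrase will be called its *slot*. The next lemma gives each phrase of a suitable word two substitutes that are inexpensive on average.

**Lemma 3.** *Let $\rho_U(x)\le R$. There are a word $y\in\mathcal B(x,D)$ with complete phrases $y_{(1)},\dots,y_{(c)}$ and dictionary $T$, two orderings of $T$, and words $u_j,u'_j\in T$ such that:*

*(i) $u_j$, $u'_j$ and $y_{(j)}$ have the same length and the same distortion against $x$ on slot $j$;*

*(ii) $d_H(u_j,u'_j)=d_H(u_j,y_{(j)})$;*

*(iii) $\sum_j\log(r_jr'_j)\le3kR$, where $r_j$ is the rank of $u_j$ in the first ordering and $r'_j$ is the rank of $u'_j$ in the second.*

**Proof.** Classify the words of the ball by their dictionary, their incomplete phrase, and the number of occurrences of each source–reproduction letter pair in each slot. A list of $n=O(k/\log k)$ nonnegative integers with sum at most $k$ can be chosen in $\binom{k+n}{n}=2^{o(k)}$ ways. Together with (F2), this shows that there are $2^{o(k)}$ classes.

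Since $\sum_{y\in\mathcal B(x,D)}2^{-LZ(y)}\ge2^{-kR-o(k)}$, some class $\mathcal Y$, with $c$ complete phrases, satisfies
$$|\mathcal Y|\ge k^c\,2^{-kR-o(k)}.\tag{7}$$
Its members have the same dictionary $T$, the same slots, and the same distortion on each slot. Let $\mathcal A_j\subseteq T$ be the set of their $j$th phrases. From $|\mathcal Y|\le\prod_j|\mathcal A_j|$ we obtain
$$\sum_j\log\frac k{|\mathcal A_j|}\le kR+o(k).$$
Order $T$ uniformly at random, and let $u_j$ be the first member of $\mathcal A_j$. Its expected rank is $(c+1)/(|\mathcal A_j|+1)\le k/|\mathcal A_j|$. By Jensen's inequality, some ordering gives $\sum_j\log r_j\le kR+o(k)$. Fix it.

Now divide $\mathcal Y$ according to the list of distances $d_H(u_j,y_{(j)})$, $1\le j\le c$. There are again $2^{o(k)}$ classes, so the largest one, $\mathcal Y'$, also satisfies (7). Repeating the argument for $\mathcal Y'$ gives the second ordering and the words $u'_j$. Any $y\in\mathcal Y'$ has the required properties. □

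For the rest of the section, fix $x$ with $\rho_U(x)\le R$ and the objects of Lemma 3. We identify each slot with its phrase in $y$. Call slot $j$ *cheap* if $r_jr'_j\le k^{1/100}$, and let $E\subseteq T$ be the set of the other, *expensive*, slots. By (iii),
$$|E|\le300kR/\log k.\tag{8}$$

Let $\ell=\lceil C\log k\rceil$, where $C\ge1$ will depend only on $R$. Let $K_0$ consist of all nonempty prefixes of phrases longer than $\ell$. Then
$$|K_0|\le2k/\ell.\tag{9}$$
To see this, go through the phrases longer than $\ell$ one at a time. The prefixes not yet listed form a chain of consecutive lengths ending at the current phrase, so their average length exceeds $\ell/2$. All listed words are distinct phrases, with total length at most $k$.

**Lemma 4.** *Let $K$ be prefix-closed, with $K_0\subseteq K\subseteq T$. Suppose $z$ agrees with $y$ on the slots in $K$ and on the incomplete phrase, and $d(x,z)\le kD+\Delta$ with $\Delta\ge0$. Suppose the other slots are divided into intervals, called cells, whose contents in $z$ are determined by nonempty labels from one binary prefix code. If each label has at most $\frac1{10}\log k$ bits and the labels of all cells total $S$ bits, then*
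$$k\rho_{\min}(x)\le O(|K|\log k+S+\Delta)+o(k).\tag{10}$$

**Proof.** The cells form at most $|K|+1$ contiguous stretches. Within each stretch, merge consecutive cells greedily into pieces whose labels total at most $\frac14\log k$ bits. Each piece, except the last of its stretch, has more than $\frac17\log k$ label bits.

There are at most $2k^{1/4}$ distinct merged pieces, each of length at most $\ell\log k$, so they form a lexicon. The phrases in $K$ are grown pieces. Cut the incomplete phrase into single letters, which are also grown. This is a plan with at most $2|K|+1+7S/\log k+\sqrt{2k}$ pieces, and Lemma 2 applies. □

In the labels below, a flag indicates the kind of cell, and a positive integer $r$ is written in a prefix code with at most $2\log r+1$ bits. An overhead of $O(\log\ell)$ bits per slot totals $o(k)$.

**Proof of Theorem 2(a).** Take $C=R^{-1/2}$ and $K=K_0$. Outside $K$, fill each cheap slot with $u_j$, labeled by $r_j$. Fill each expensive slot with zeros, labeled by its length. By Lemma 3, $S=O(kR)+o(k)$, and we may take $\Delta=\ell|E|$. By (8) and (9), both $\Delta$ and $|K|\log k$ are $O(k\sqrt R)$. Now apply (10). □

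For part (b), we approximate the expensive phrases by words of small rank. We show that if these approximations are poor, then the two substitutes in the cheap slots disagree often. Those disagreements can be used to recover the lost distortion at a low rate.

**Proof of Theorem 2(b).** Take $C=R^{-2/3}$ and $\theta=R^{1/3}$.

*Step 1: the phrases to keep.* Among prefix-closed sets with $K_0\subseteq K\subseteq T$, choose $K$ to maximize $|K\cap E|-\theta|K|$. Comparison with $K_0$ gives
$$|K|\le|K_0|+|E|/\theta=O(kR^{2/3}/\log k).\tag{11}$$
Comparison with larger sets gives
$$|G\cap E|\le\theta|G|\quad\text{whenever }G\subseteq T\setminus K\text{ and }K\cup G\text{ is prefix-closed}.\tag{12}$$

*Step 2: the approximation error.* An *approximant* of a word $v$ is a word of rank at most $k^{1/100}$ in the first ordering, truncated or padded with zeros to length $|v|$. Let $e(v)$ be the least Hamming distance from $v$ to an approximant. Deleting the last letter of $v$ lowers $e(v)$ by at most one. Define
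$$J=\sum_{v\in E\setminus K}e(v),\qquad F=\sum_{j:\ y_{(j)}\notin K\cup E}d_H(u_j,u'_j),\qquad H=8\ell\theta|E|.$$
By (8), $H=O(kR^{2/3})$. By Lemma 3(ii), $\sum_{v\in T\setminus K}e(v)\le F+J$. We claim that
$$J^2\le H(F+J).\tag{13}$$

For $0<\tau\le\ell$, let $E_\tau=\{v\in E\setminus K:e(v)\ge\tau\}$. Let $G_\tau$ be the set of nonempty prefixes of its members that lie outside $K$. By (12), $|G_\tau|\ge|E_\tau|/\theta$.

As in the proof of (9), partition $G_\tau$ into chains of consecutive prefixes, each ending at a member of $E_\tau$. A chain has $n\le\ell$ members. Its last $\min\{n,\lfloor\tau/2\rfloor+1\}$ members have $e\ge\tau/2$, and this number is at least $n\tau/(2\ell)$. Consequently,
$$\big|\{v\in T\setminus K:e(v)\ge\tau/2\}\big|\ge\frac{\tau}{2\ell\theta}\,|E_\tau|.$$
This also holds for $\tau>\ell$, where $E_\tau$ is empty. Integration over $\tau>0$ gives
$$2(F+J)\ge\frac1{4\ell\theta}\sum_{v\in E\setminus K}e(v)^2,$$
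and (13) follows from the Cauchy–Schwarz inequality.

Fill each expensive slot outside $K$ with a nearest approximant, labeled by its rank and length. This adds at most $J$ to the distortion and uses $O(kR)$ label bits.

*Step 3: recovering distortion.* Choose $\mu\in(0,1]$, depending only on $d$, so that every nonzero difference $|d(a,b)-d(a,b')|$ is at least $\mu$ and (2) holds with margin at least $\mu$. Put $\nu=\mu^2/16$.

Fix an integer $g\ge1$. In each cheap slot outside $K$, divide the positions where $u_j$ and $u'_j$ disagree into consecutive *groups* of $g$, with possibly one smaller last group. We show that, using at most one bit per group, these slots can be filled with total distortion smaller than that of $y$ on them by at least
$$\nu F/\sqrt g.\tag{14}$$

Where $u_j$ and $u'_j$ agree, keep their common letter. At a disagreement position $n$, call their letters $b_n$ and $b'_n$. By Lemma 3(i), the distortion of $y$ on a slot is the average of those of $u_j$ and $u'_j$. We may therefore measure the saving at $n$ relative to $\frac12[d(x_n,b_n)+d(x_n,b'_n)]$. Call $n$ *untied* if these two distortions differ, and let $F_1$ be the number of untied positions.

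Suppose first that $F_1\le\mu F/4$. For each ordered pair of distinct letters, draw $\chi(b,b')$ from $Q_{bb'}$, and write $\chi(b_n,b'_n)$ at position $n$. The expected saving is at least $\mu(F-F_1)-F_1\ge\mu F/2$. Some fixed $\chi$ therefore achieves (14), with no additional bits.

Suppose next that $F_1>\mu F/4$. Draw independent fair signs $\epsilon_1,\dots,\epsilon_g$, shared by all groups. At the $i$th position of a group, $\epsilon_i$ selects one of the two letters. Each group uses either this selection or its complement, whichever is better, and one bit records the choice. For a group with positions $n_1,n_2,\dots$, the saving is $|Y|/2$, where
$$Y=\sum_i\epsilon_i\,[d(x_{n_i},b_{n_i})-d(x_{n_i},b'_{n_i})].$$
Since $\mathbf EY^4\le3(\mathbf EY^2)^2$, Hölder's inequality gives $\mathbf E|Y|\ge\sqrt{\mathbf EY^2/3}$. If the group has $g_1\le g$ untied positions, its expected saving is at least
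$$\frac\mu2\sqrt{g_1/3}\ge\frac{\mu g_1}{4\sqrt g}.$$
Summing over the groups shows that some fixed sign pattern achieves (14).

It remains to label these slots. The orderings, $g$, and $\chi$ or the sign pattern are fixed, so they are part of the rule that interprets labels. Cut a slot into cells after every $\lfloor\frac1{100}\log k\rfloor$ groups. Label a cell by $r_j$, $r'_j$, its endpoints within the slot, and the bits of its groups. The first four items determine the number of group bits, so the labels form a prefix code. Each label has at most $\frac3{100}\log k+O(\log\ell)\le\frac1{10}\log k$ bits.

There are at most $F/g+c$ groups. Hence there are $O((F/g+c)/\log k)$ cells beyond the first of each slot. Including the expensive slots, Lemma 3(iii) gives
$$S=O(kR+F/g)+o(k).\tag{15}$$

*Step 4: the group size.* If $0<J\le\nu F$, take $g=\lfloor(\nu F/J)^2\rfloor\ge1$. The saving (14) is then at least $J$, so we may take $\Delta=0$. By (13),
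$$\frac Fg\le\frac{2J^2}{\nu^2F}\le\frac{4H}{\nu^2}.$$
Thus (15) gives $S=O(kR^{2/3})+o(k)$.

If $J=0$ or $J>\nu F$, omit Step 3 and fill the cheap slots with $u_j$, as in part (a). Then $S=O(kR)+o(k)$, and by (13) we may take $\Delta=J\le(1+1/\nu)H$.

In both cases, (10) and (11) give $\rho_{\min}(x)\le O(R^{2/3})+o(1)$, which proves the theorem. □

## 5. Conclusion

We have compared the two Lempel–Ziv rates of [1] on worst-case individual blocks. Under assumption (1), for small fixed $R$ and large $k$, the contributions are as follows.

1. For every distortion measure, there are blocks with random coding rate at most $R$ whose most compressible admissible reproduction has rate at least of order $R^{2/3}$. The improvement anticipated in [1] is therefore of first order, and it is unbounded as a ratio.
2. For every distortion measure and every block with random coding rate at most $R$, some admissible reproduction has rate $O(R^{1/2})$. This order is attained when there is a don't-care letter.
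3. For measures that resolve ties, including the Hamming distortion, the exact worst-case order is $R^{2/3}$.

We have not determined the best constants, and the case $D=0$ is not covered. When $\beta\ge3$, there are also measures that neither resolve ties nor have a don't-care letter. For these, our results place $\Phi_k(R)$ only between the orders $R^{2/3}$ and $R^{1/2}$, and we do not know whether an intermediate exponent can occur.
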